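# The common information of a definable set over finite fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** A definable set whose coordinates are split into two blocks yields a pair of random variables over each finite field $\mathbb F_q$. Boege proved that, over the extensions of a fixed finite field, their entropies have computable leading terms which are periodic in the extension degree. We determine how much of this survives for the Gács–Körner common information. For each $c>0$, the common informations of $\mathbb Z$-definable pairs are, up to $O(q^{-c})$, exactly the functions $0\le f(q)=O(\log q)$ which can be computed to that accuracy in space $O(\log q)$. All of them are attained by a linear and a quadratic function of a uniform random vector. If the common variable is allowed a slack of $o(1)$ bits, the coefficient of $\log q$ can still be uncomputable. With a sufficiently large constant slack, over a fixed base field, it is rational, periodic and computable.

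## 1. Introduction

Let $\xi$ and $\eta$ be jointly distributed random variables with finite ranges. Their *common information* $K(\xi:\eta)$ is the largest entropy of a variable $\zeta$ which is determined by $\xi$ alone and also by $\eta$ alone [GK73]. More generally, for a *slack* $\delta\ge0$ put
$$K_\delta(\xi:\eta)=\sup\{H(\zeta): H(\zeta\mid\xi)+H(\zeta\mid\eta)\le\delta\},$$
so that $K=K_0$. This is among the simplest optimization problems with an auxiliary random variable.

Boege [Boe25] studied the uniform distribution on the $\mathbb F_q$-rational points of a set $X$ definable over a finite field $\mathbb F$. Using the model theory of finite fields [CDM92, FHJ94], he showed that each marginal entropy has the form
$$a\log q+b+O(\log q/\sqrt q). \tag{1}$$
Here $a$ is rational, and both $a$ and $b$ are computable from $X$ and periodic in $[\mathbb F_q:\mathbb F]$. The common information is one of the quantities which he lists as motivation. It is natural to ask whether his theorem extends to it. The answer depends on the slack.

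- **No slack.** Fix $c>0$. A function $0\le f(q)=O(\log q)$ agrees up to $O(q^{-c})$ with the common information of a $\mathbb Z$-definable pair if and only if it can be computed to that accuracy in space $O(\log q)$. One may take $X$ isomorphic to an affine space, with $\xi$ linear and $\eta$ quadratic in its coordinates (Theorem 3.3).
- **Vanishing slack.** For every upper semicomputable $\alpha\in[0,1]$ there is a $\mathbb Z$-definable pair with $K_\delta/\log q\to2+\alpha$ whenever $\delta\to0$. The limit is unchanged if any vanishing fraction of the points of $X$ is deleted (Theorem 4.2).
- **Large constant slack.** For every $\mathbb F$-definable pair there is a constant $C$ such that $K_\delta=\kappa\log q+O(\delta)$ for $\delta\ge C$, where $\kappa$ is rational, periodic and computable (Theorem 4.5).

So the conclusion of (1) about the leading coefficient extends to common information with a large enough constant slack, and no vanishing slack will do. Without slack, the only restrictions are the size of the function and the memory needed to evaluate it.

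Earlier work on the common information of algebraic configurations shows that it is small in specific examples, such as incident points and lines [Muc98, CMRSV02]; see [MR26] for recent spectral bounds. The closest limitation on Boege's theorem known to us is due to Benedikt and Hrushovski [BH23], who proved that the theory of finite fields has no elementary decision procedure. That concerns the cost of computing an answer which is periodic and computable. The undecidability theorem of Boege and Yashfe [BY26] concerns the existence of a variety with a prescribed matroid, whereas our sets are given. For a distribution given as a table, Wyner's common information is NP-hard [BV26], while $K$ is easy to compute. Irregular cycle counts are familiar for particular maps over finite fields [VS04], but we know of no characterization of what can occur.

Several ideas are borrowed. Encoding a computation as a connectivity problem underlies Immerman's transitive closure logics [Imm87]. Our reduction to degree two is a form of the randomizing polynomials of Ishai and Kushilevitz [IK00]. Running a machine on independent random symbols in order to obtain a prescribed real number follows Grabowski [Gra14]. Chains of conditionally independent variables are a classical tool for bounding common information [Rom00].

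Section 2 collects the facts about entropy and finite fields which we need. Section 3 characterizes the exact common information. Section 4 treats the two regimes of positive slack.

## 2. Common information and definable pairs

Logarithms have base 2, $q=p^e$ is a prime power, and $H(\xi:\eta)$ denotes mutual information. Implied constants never depend on $q$ or $\delta$.

### 2.1. The support graph

The *support graph* of $(\xi,\eta)$ joins a value of $\xi$ to a value of $\eta$ if they occur together with positive probability. The variables determined by both $\xi$ and $\eta$ are the functions of the connected component. Hence $K(\xi:\eta)$ is the entropy of the component containing $(\xi,\eta)$.

We use two elementary estimates. If $\zeta$ takes $q^{O(1)}$ values and an event $E$ has probability at least $1-\varepsilon\ge 1/2$, then
$$H(\zeta)=H(\zeta\mid E)+O(\varepsilon\log(q/\varepsilon)). \tag{2}$$
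If $\phi(\xi)$ is the most likely value of $\zeta$ given $\xi$, then
$$\Pr[\zeta\ne\phi(\xi)]\le H(\zeta\mid\xi). \tag{3}$$

### 2.2. Definable pairs

A *definable pair* is a set $X\subseteq\mathbb A^n\times\mathbb A^{n'}$ defined by a first-order formula in the language of rings. Its random variables $(\xi,\eta)$ are the two blocks of a uniformly chosen point of $X(\mathbb F_q)$. We set $K_\delta=0$ if there is no such point. A $\mathbb Z$-definable pair uses no parameters and makes sense for every $q$.

**Example 2.1.** Let $\xi=F(\omega)$ and $\eta=G(\omega)$ for linear maps $F,G$ and a uniform vector $\omega$. The components correspond to the cosets of $\ker F+\ker G$. Thus $K(\xi:\eta)=H(\xi:\eta)$, and the common information obeys (1).

A variety of dimension $d$ has $O(q^d)$ rational points, uniformly over the fibers of a fixed morphism. We also need the effective point count of Fried, Haran and Jarden in the following form.

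**Theorem 2.2** ([FHJ94]). *Let $X$ be definable over a finite field $\mathbb F$. One can compute a modulus and, for each residue class of $[\mathbb F_q:\mathbb F]$, a possibly empty list of distinct absolutely irreducible varieties $V_j$ of a common dimension $d$ and positive rationals $\mu_j$, such that for all large $\mathbb F_q$ in the class:*

1. *each $V_j$ is defined over $\mathbb F_q$ and $|X(\mathbb F_q)\cap V_j|=\mu_jq^d+O(q^{d-1/2})$;*
2. *only $O(q^{d-1})$ points of $X(\mathbb F_q)$ lie outside $\bigcup_jV_j$, and $X(\mathbb F_q)$ is empty if the list is.*

The $V_j$ are components of the closures of the largest strata met by $X(\mathbb F_q)$ in a Galois stratification.

### 2.3. Numbering Frobenius orbits

The *standard model* of $\mathbb F_q$ is the quotient of $\mathbb F_p[t]$ by the lexicographically first monic irreducible polynomial of degree $e$. Its elements are ordered by their coefficient vectors.

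Fix $m\ge1$. A tuple $x\in\mathbb F_q^m$ is *generating* if no proper subfield contains all its entries. At most $2q^{m/2}$ tuples are not generating. The others form $R=R(q)$ Frobenius orbits, each of size $e$. Sort these orbits by their least members in the standard model, and let
$$\rho(x)\in\{0,\dots,R-1\}$$
be the position of the orbit of $x$.

Any two isomorphisms onto the standard model differ by a power of Frobenius, so $\rho$ is intrinsic. Exhaustive search computes $\rho(x)$ in space $O(\log q)$, given names of $O(\log q)$ bits for the field elements and access to the field operations.

## 3. Prescribing the common information of a variety

### 3.1. Computation as connectivity

In a graph on $\mathbb A^k$ with $k\ge m$, call the vertex $(x,0,\dots,0)$ the *hub* of $x\in\mathbb A^m$.

**Lemma 3.1.** *Let $\lambda_q(i)$, for $0\le i<R(q)$, be an integer computable from $q$ and $i$ in space $O(\log q)$. There is a graph $\Gamma$ on some $\mathbb A^k$, defined over $\mathbb Z$ without quantifiers, with the following property. For $q\ge4$, the hubs of two generating tuples $x,x'\in\mathbb F_q^m$ are connected in $\Gamma(\mathbb F_q)$ if and only if $\lambda_q(\rho(x))=\lambda_q(\rho(x'))$.*

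*Proof.* We write a deterministic program with finitely many states and finitely many registers holding field elements. An instruction either assigns to a register the value of an integer polynomial in the registers, or branches on whether such a polynomial vanishes. The read-only registers hold $x$, $x'$ and one more element $g$. The other registers are initially zero.

The program rejects if $g=0$. Otherwise it runs through the powers of $g$, stores $g^{-1}$, and rejects if the order $r$ of $g$ is below 3. By further loops it checks that
$$L=\{0,1,g,\dots,g^{r-1}\}$$
is closed under adding 1 and contains the entries of $x$ and $x'$. It rejects if a check fails. Otherwise $L$ is a subfield, since $a+b=a(1+b/a)$ for $a\ne0$.

A register holding $g^i$ now serves as a counter with value $i\in\{0,\dots,r-1\}$. It can be incremented, decremented and tested for zero. Boundedly many such counters simulate a Turing machine with $O(\log r)$ cells: each counter stores a block of $\lfloor\log r\rfloor$ bits, and doubling and halving use spare counters [FMR68]. This machine can name the nonzero elements of $L$ by their exponents and use the registers for the field operations. We let it accept if $x$ and $x'$ both generate $L$ and
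$$\lambda_{|L|}(\rho(x))=\lambda_{|L|}(\rho(x')),$$
where $\rho$ is computed in $L$.

Encode a configuration as a point of $\mathbb A^k$, representing the state by a nonzero $0/1$ vector. The graph $\Gamma$ has three kinds of edges:

- each configuration is joined to its successor, if it has one;
- the initial configuration for $(x,x',g)$ is joined to the hub of $x$;
- each accepting configuration is joined to the hub of the $x'$ stored in it.

Loops are discarded. No quantifiers are needed to define $\Gamma$.

Consider a component formed by the edges of the first kind. The triple $(x,x',g)$ is constant on it, so it contains at most one initial configuration. Since the program is deterministic and stops on acceptance, the component contains both an initial and an accepting configuration only if the run accepts. Hence connectivity of hubs is the equivalence relation generated by the pairs $(x,x')$ accepted for some $g$.

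If either member of an accepted pair generates $\mathbb F_q$, then $L=\mathbb F_q$, both members are generating, and their labels agree. Conversely, generating tuples with equal labels are accepted when $g$ is a primitive root. ∎

### 3.2. Reduction to a quadratic map

**Lemma 3.2.** *Let $\Gamma$ be a graph on $\mathbb A^k$, $k\ge m$, defined over $\mathbb Z$ without quantifiers. There are a coordinate projection $F$ and an integer polynomial map $G$ of degree two on some $\mathbb A^n$ with the following properties.*

1. *The map $(F,G)$ is a closed embedding.*
2. *The vector $z=F(\omega)$ contains two disjoint blocks $h,x$ of $m$ coordinates. Over every $\mathbb F_q$, two values $z,z'$ with $h,h'\ne0$ lie in the same component of the support graph of $(F(\omega),G(\omega))$ if and only if the hubs of $x,x'$ are connected in $\Gamma$.*

*Proof.* We first replace edges by lines, then contract these lines by a polynomial map, and finally lower its degree.

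*Lines.* Let $\nu\colon\mathbb A^k\to\mathbb A^l$ list the monomials of degrees one to three, starting with the coordinates. Any four distinct points have affinely independent images, because a product of three affine forms can vanish at three of them and not at the fourth.

Write $z=(h,y)\in\mathbb A^m\times\mathbb A^l$, and let $x$ be the first $m$ entries of $y$. Identify a vertex $v$ with $(0,\nu(v))$. Consider the following lines:

- a *secant* through the two ends of each edge of $\Gamma$;
- for each $z$ with $h\ne0$, a *spoke* through $z$ and the hub of its block $x$.

A secant contains no third vertex, and distinct secants meet only in vertices. A spoke meets $\{h=0\}$ only in its hub. Since $x$ is constant along a spoke, distinct spokes meet only in hubs. Therefore two points with $h,h'\ne0$ are linked by a chain of these lines exactly when their hubs are connected in $\Gamma$.

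*Contraction.* The pairs $(a,b)$ of distinct points used to specify these lines form an existentially definable set. Replace inequations by equations in new variables, and disjunctions by products. This gives integer polynomials $P_j(w)$ in $w=(a,b,w')$ such that, over any field, $(a,b)$ is one of our pairs if and only if all $P_j(w)$ vanish for some $w'$. Put
$$\ell_{ij}=(b_i-a_i)(z_j-a_j)-(b_j-a_j)(z_i-a_i).$$
Let $G_0(z,w)$ list all the polynomials $P_jz_i$, $\ell_{ij}$ and $z_t\ell_{ij}$.

Fix $w$. If some $P_j(w)\ne0$, then $G_0(\cdot,w)$ is injective. Otherwise it vanishes on the line through $a$ and $b$. At a point off this line some $\ell_{ij}$ is nonzero, and $z$ is recovered by division. Thus distinct points $z,z'$ satisfy $G_0(z,w)=G_0(z',w)$ for some $w$ exactly when they lie on one of our lines.

*Degree.* The map $G_0$ has degree at most two in $z$. Let $v(z)$ list the monomials of degree at most two and put $\tilde w=(1,w)$. For some $D$ and some integer matrix $A$,
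$$G_0(z,w)=A\,(\tilde w^{\otimes D}\otimes v(z)).$$
Introduce vectors of variables $u_0,\dots,u_D$ of the appropriate lengths. For $\omega=(z,w,u_0,\dots,u_D)$ put $F(\omega)=z$ and
$$G(\omega)=\bigl(w,\;u_0-v(z),\;u_1-\tilde w\otimes u_0,\;\dots,\;u_D-\tilde w\otimes u_{D-1},\;Au_D\bigr).$$

If $G(\omega)=G(\omega')$, then $w=w'$, and induction gives
$$u_i-u_i'=\tilde w^{\otimes i}\otimes(v(z)-v(z')).$$
The last entry then yields $G_0(z,w)=G_0(z',w)$. Conversely, this equality gives a collision of $G$ by choosing $u$ and $u'$ so that all the middle entries vanish. This proves (2).

Finally, $z,w,u_0,\dots,u_D$ are recovered in turn as polynomials in $(F(\omega),G(\omega))$, which proves (1). ∎

### 3.3. The attainable functions

**Theorem 3.3.** *Let $c>0$ and let $f$ be a function on the prime powers with $0\le f(q)=O(\log q)$. The following are equivalent.*

*(a) A Turing machine using $O(\log q)$ cells computes, from $q$ in binary, a rational number within $O(q^{-c})$ of $f(q)$.*

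*(b) There is a $\mathbb Z$-definable pair with $K(\xi:\eta)=f(q)+O(q^{-c})$.*

*(c) There is such a pair of the form $(F(\omega),G(\omega))$, where $\omega$ is uniform on $\mathbb F_q^n$, $F$ is a coordinate projection, $G$ is an integer polynomial map of degree two, and $(F,G)$ is a closed embedding.*

*Proof.* Clearly (c) implies (b).

Assume (b). The support graph has $q^{O(1)}$ vertices, and adjacency can be decided in space $O(\log q)$ by evaluating the formula in the standard model. Reingold's theorem [Rei08] states that connectivity in undirected graphs is decidable in space logarithmic in the number of vertices. So, in space $O(\log q)$, we can count the number $N(\omega)$ of points of $X(\mathbb F_q)$ in the component of a given point $\omega$. Now
$$K(\xi:\eta)=\frac1{|X(\mathbb F_q)|}\sum_{\omega\in X(\mathbb F_q)}\log\frac{|X(\mathbb F_q)|}{N(\omega)}.$$
The logarithms and their sum can be evaluated to $O(\log q)$ bits in the same space. This gives (a).

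Assume (a), with $f(q)\le B\log q$, and take an integer $m\ge B+2c+2$. Let $H_t$ be the entropy of $\min(i,t)$ for $i$ uniform on $\{0,\dots,R-1\}$. As $t$ runs from $0$ to $R-1$, the numbers $H_t$ increase from $0$ to $\log R$ in steps of size $O(\log R/R)$. For large $q$ we have $R\ge q^{m-1}$. Hence a search in space $O(\log q)$ finds $t(q)$ with
$$H_{t(q)}=f(q)+O(q^{-c}).$$

Apply Lemma 3.1 to $\lambda_q(i)=\min(i,t(q))$, and then Lemma 3.2. Let $E$ be the event that $h\ne0$ and $x$ is generating. It has probability $1-O(q^{-m/2})$. Conditionally on $E$, the number $\rho(x)$ is uniform, and the component of the support graph is a relabeling of $\lambda_q(\rho(x))$. By (2),
$$K(\xi:\eta)=H_{t(q)}+O(q^{-m/2}\log q)=f(q)+O(q^{-c}).\qquad∎$$

Example 2.1 shows that degree two cannot be lowered. The theorem rules out periodicity, finiteness of the set of limits, rationality and efficient evaluation, already over $\mathbb F_2$.

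**Corollary 3.4.** *Among the pairs in Theorem 3.3(c):*

1. *There is one with $K/\log q=1+o(1)$ when $e$ is prime and $K/\log q=o(1)$ otherwise.*
2. *There is one for which $K/\log q$ accumulates at every point of $[0,1]$ along $q=2^e$.*
3. *The numbers occurring as $\lim_{q\to\infty}K/\log q$ are exactly the non-negative limits of computable sequences of rationals.*
4. *There is one for which approximating $K/\log q$ within $1/4$, for $q=2^e$ with $e$ given in binary, is EXPSPACE-hard.*

*Proof.* Part 1 is immediate. For part 2 take
$$f(q)=\bigl(e\,2^{-\lfloor\log e\rfloor}-1\bigr)\log q.$$
For part 3, enumerate the given sequence for $\lfloor\log q\rfloor$ steps. Clip the last term produced, or $0$ if there is none, to a fixed interval $[0,B]$ containing the limit, and multiply by $\log q$. The converse holds because $K$ can be approximated effectively for each $q$.

For part 4, padding gives an EXPSPACE-complete set $S$ of binary integers $e$ which is decidable in space $O(e)$. Take $f(q)=\log q$ for $e\in S$ and $f(q)=0$ otherwise. ∎

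**Remark 3.5.** The common variable can also be made nearly uniform. Let $1\le N(q)\le q^{O(1)}$ be an integer computable in space $O(\log q)$. With $\lambda_q(i)=i\bmod N(q)$ and $m$ large, the component is within total variation distance $O(q^{-c})$ of a uniform variable on $N(q)$ values.

## 4. Approximate common information

The pairs of Section 3 are fragile. With probability $1-O(1/q)$ some $P_j(w)$ is nonzero, and then $\eta$ determines $\xi$. So the computation takes place on a lower-dimensional subset of $X$, and the removal of such a subset does not affect the leading terms in (1). We now show that uncomputability persists when no small subset matters.

### 4.1. Vanishing slack

Equality tests hold only on lower-dimensional sets, so we replace them by tests which hold about half of the time. Define the *color* of $s\in\mathbb F_q$ by $\chi(s)=0$ if $t^2+t+s$ has a root in $\mathbb F_q$, and $\chi(s)=1$ otherwise.

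**Lemma 4.1.** *Fix $L$. For all but $O_L(1)$ elements $g\in\mathbb F_q^\times$, and $s$ uniform on $\mathbb F_q^\times$, the word $(\chi(sg^i))_{|i|\le L}$ is within total variation distance $O_L(q^{-1/2})$ of uniform.*

*Proof.* For odd $q$, the color is given by the quadratic character of $1-4s$, except at one point. Exclude the $g$ of order at most $2L$. Then the polynomials $1-4g^is$ in $s$ have distinct roots. Weil's bound [LN97, Theorem 5.41] shows that the quadratic character of each nonempty product of them has average $O_L(q^{-1/2})$.

For even $q$, the color is the trace to $\mathbb F_2$. Exclude the $g$ for which $g^{-L},\dots,g^L$ are linearly dependent over $\mathbb F_2$. The word is then a surjective linear function of $s\in\mathbb F_q$. ∎

A real number is *upper semicomputable* if it is the limit of a computable non-increasing sequence of rationals.

**Theorem 4.2.** *From a program for an upper semicomputable $\alpha\in[0,1]$ one can compute a $\mathbb Z$-definable pair $X$ with the following property. Let $\delta(q)\ge0$ tend to zero, and let $(\xi,\eta)$ be uniform on any subset of $X(\mathbb F_q)$ containing a fraction $1-o(1)$ of its points. Then, as $q\to\infty$ through the prime powers,*
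$$\frac{K_{\delta(q)}(\xi:\eta)}{\log q}\longrightarrow 2+\alpha .$$

*Proof.* Put $\gamma=1-\alpha$, the limit of a computable non-decreasing sequence $\gamma_t$.

*The machine.* Consider deterministic machines with counters $1,\dots,k$ and an oracle $\beta\in\{0,1\}^{\mathbb N}$. They can increment a counter, decrement it (with no effect at zero), test it for zero, and branch on the bit of $\beta$ indexed by counter 1.

Counter machines simulate Turing machines [Min61]. So there is such a machine $M$ which starts with all counters zero and searches for $t$ with
$$\sum_{i<t}\beta_i2^{-i-1}+2^{-t}<\gamma_t .$$
It accepts if $\sum_i\beta_i2^{-i-1}<\gamma$ and runs forever otherwise. We may assume that $k\ge2$ and that counter $k$ is a clock: it is never decremented, and every cycle of the control graph increments it.

*The graph.* Add a state "fail" to $M$. A *configuration* is a tuple
$$v=(\sigma,s_1,\dots,s_k,x,g,y_1,y_2),$$
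where $\sigma$ is a state, the other entries lie in $\mathbb F_q^\times$, and $g\ne1$. There are further vertices $\mathrm{hub}_i(x,g,y)$ for $i=1,2$. The value $n_j(v)$ of counter $j$ is the least $i\ge0$ with $\chi(s_jg^{-i})=0$, if there is one. The successor $Tv$ executes the instruction of $\sigma$ as follows.

- A zero test of counter $j$ checks whether $\chi(s_j)=0$.
- A decrement divides $s_j$ by $g$ if $\chi(s_j)=1$.
- An increment multiplies $s_j$ by $g$ if $\chi(s_jg)=1$. Otherwise it leaves the registers unchanged and moves to "fail".
- Whenever $s_1$ is multiplied by $g^{\pm1}$, so is $x$. An oracle test reads $\chi(x)$.
- In the states "fail" and "accept", counter 1 is decremented until it is zero. The successor is then $\mathrm{hub}_1(x,g,y_1)$ or $\mathrm{hub}_2(x,g,y_2)$, respectively.

The quantities $g$ and $x^\circ=xg^{-n_1(v)}$ are constant along a run. Until it fails or accepts, a run whose counters have values simulates $M$ exactly, with the oracle
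$$\beta(x^\circ,g)=(\chi(x^\circ g^i))_{i\ge0}.$$

Call $v$ *initial* if $\sigma$ is the starting state and all $\chi(s_j)=0$. Take the edges $(v,Tv)$ for all configurations, and the edges $(v,\mathrm{hub}_1(x,g,y_1))$ for the initial ones. There are no loops. Encode states and hub types by $0/1$ vectors, and let $X$ consist of the pairs $(\xi,\eta)$ in which $\eta$ is an edge and $\xi$ is one of its ends. This set is $\mathbb Z$-definable and has $\Theta(q^{k+4})$ points.

*Typical runs.* Let $v$ be the tail of a uniformly random edge. Its law is within a constant factor of the uniform law on configurations. Given its other entries, $x,y_1,y_2$ are independent and uniform. Deleting $o(1)$ of the points of $X$ changes all probabilities by $o(1)$, and increases none by more than a factor $1+o(1)$.

Suppose that $n_1(v)\le L$ and $\chi(s_kg^i)=0$ for some $1\le i\le L$. The clock then forces the run to reach a hub, its *terminal hub*, within $O(L)$ steps. By Lemma 4.1 this happens with probability $1-O(2^{-L})-o(1)$.

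Let $A$ be the set of pairs $(x,g)$ for which $M$ accepts $\beta(x,g)$. Let $A_L\subseteq A$ consist of those accepted within $L$ steps, with $g$ not exceptional in Lemma 4.1. The first $L$ bits determine $\sum_i\beta_i2^{-i-1}$ within $2^{-L}$, and acceptance within $L$ steps depends only on $\beta_0,\dots,\beta_L$. Hence Lemma 4.1 gives
$$\Pr[(x^\circ,g)\in A]=\gamma+o(1),\qquad \Pr[(x^\circ,g)\in A_L]\ge\gamma-\varepsilon_L-o(1), \tag{4}$$
where $\varepsilon_L\to0$ as $L\to\infty$. We may assume $\varepsilon_L\ge2^{-L}$.

*Lower bound.* Label $\mathrm{hub}_i(x,g,y)$ by $(x,g)$ if $(x,g)\in A$, and by $(x,g,i,y)$ otherwise. Give each configuration the label of its terminal hub, or a dummy label if it has none.

The run from an initial configuration always terminates, since the clock register eventually meets the color 0 again. It ends in $\mathrm{hub}_1(x,g,y_1)$ or, only if $(x,g)\in A$, in $\mathrm{hub}_2(x,g,y_2)$. So the two ends of every edge have the same label, and this label is a common variable $\zeta$.

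A label of the first kind has probability $O(q^{-2})$, and one of the second kind has probability $O(q^{-3})$. By (4),
$$K_0\ge H(\zeta)\ge\bigl(2\gamma+3(1-\gamma)-o(1)\bigr)\log q=(2+\alpha-o(1))\log q.$$

*Upper bound.* Let $\zeta$ have slack $\delta=o(1)$. By (3) there are functions $\phi(\xi)$ and $\psi(\eta)$ which equal $\zeta$ with probability $1-o(1)$. Extend $\phi$ arbitrarily to all vertices. Then only $o(q^{k+4})$ edges are *bad*, meaning that $\phi$ differs at their ends. For the event $E=\{\zeta\ne\phi(\xi)\}$ we have
$$\Pr[E]\,H(\zeta\mid E)\le\Pr[E]\,H(\xi\mid E)+\delta=o(\log q).$$
It therefore suffices to bound $H(\phi(\xi))$.

Fix $L$. A configuration has $O(1)$ preimages under $T$, so each edge occurs in the first $O(L)$ steps of only $O_L(1)$ runs. Hence only $o(q^{k+4})$ runs of length $O(L)$ contain a bad edge. Consequently $\phi(\xi)$ equals the value of $\phi$ at the terminal hub of $v$ with probability $1-O(\varepsilon_L)-o(1)$.

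Now let $(x,g)\in A_L$. By Lemma 4.1, a fraction $\Omega_L(1)$ of the tuples $(s_1,\dots,s_k)$ satisfy $\chi(s_j)=0$ and $\chi(s_jg^i)=1$ for all $j$ and all $1\le i\le L$. For each such tuple and all $y_1,y_2$, the initial configuration is adjacent to $\mathrm{hub}_1(x,g,y_1)$ and runs to $\mathrm{hub}_2(x,g,y_2)$ in $O(L)$ steps. Only $o(q^{k+4})$ of these paths contain a bad edge. Thus
$$\phi(\mathrm{hub}_1(x,g,y_1))=\phi(\mathrm{hub}_2(x,g,y_2))$$
for all but $o(q^4)$ quadruples with $(x,g)\in A_L$.

For each $(x,g)\in A_L$ choose the $y_2$ with the fewest exceptions, and let $\phi_0(x,g)$ be the resulting right-hand side. Then $\phi$ agrees with $\phi_0$ at all but $o(q^3)$ of the first hubs over $A_L$. By the displayed equation, the same holds for the second hubs. Each hub is terminal for $O(q^{k+1})$ configurations, so the exceptional hubs have probability $o(1)$.

By (4), $\phi(\xi)$ lies in a set of at most $q^2$ values with probability at least $\gamma-O(\varepsilon_L)-o(1)$. It lies in a set of at most $2q^3$ values with probability $1-O(\varepsilon_L)-o(1)$, and it takes $q^{O(1)}$ values in all. Therefore
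$$H(\phi(\xi))\le\bigl(2+\alpha+O(\varepsilon_L)+o(1)\bigr)\log q.$$
Let $q\to\infty$ and then $L\to\infty$. ∎

The limit can thus be an uncomputable number. Moreover, take $\alpha=0$ if a given Turing machine halts and $\alpha=1$ otherwise. This shows that no algorithm approximates the limit with error less than $1/2$, even on inputs for which it exists and is an integer.

### 4.2. Large constant slack

Let $V\subseteq\mathbb A^n\times\mathbb A^{n'}$ be an absolutely irreducible variety over a finite field. Write $\Bbbk$ for the algebraic closure of that field and $(a,b)$ for a generic point of $V$. Define
$$\kappa(V)=\operatorname{trdeg}_\Bbbk\bigl(\overline{\Bbbk(a)}\cap\overline{\Bbbk(b)}\bigr).$$
This number governs the common information once the slack is large enough. We first record how dimension bounds entropy from below.

**Lemma 4.3.** *Let $Z$ be a quasi-affine variety of dimension $D$ over a finite field, and let $\pi$ be a morphism from $Z$ to an affine space. Suppose that the image of every $D$-dimensional absolutely irreducible component has dimension at least $d$. If a random point $\omega\in Z(\mathbb F_q)$ satisfies $H(\omega)\ge D\log q-\Delta$ with $\Delta\ge1$, then $H(\pi\omega)\ge d\log q-O(\Delta)$.*

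*Proof.* Outside a closed set $Z'$ of dimension less than $D$, the fibers of $\pi$ have dimension at most $D-d$. Put $\varepsilon=\Pr[\omega\in Z']$. Counting points gives $H(\omega)\le(D-\varepsilon)\log q+O(1)$, so $\varepsilon\log q=O(\Delta)$. It also gives
$$H(\omega\mid\pi\omega)\le(D-d+\varepsilon D)\log q+O(1).$$
Subtract this from $H(\omega)$. ∎

Let $Y_0,Y_1$ be the closures of the two projections of $V$. Write $Y_i=Y_{i\bmod2}$ and $d_i=\dim Y_i$. Choose a dense open $U\subseteq V$ on which the fibers over $Y_i$ have dimension at most $\dim V-d_i$. Put $\ell=d_0+1$. The *chain variety* $Z$ consists of the sequences $(\theta_0,\dots,\theta_\ell)$ with $\theta_i\in Y_i$ in which any two consecutive terms form a point of $U$.

**Lemma 4.4.** *The variety $Z$ has dimension $D=d_0+\sum_{i<\ell}(\dim V-d_i)$. The least dimension of the image of a $D$-dimensional component under the projection to $(\theta_0,\theta_\ell)$ is $d_0+d_\ell-\kappa(V)$. In particular, $\kappa(V)$ is computable.*

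*Proof.* Adding one term at a time gives $\dim Z\le D$. At a generic point of a $D$-dimensional component, equality holds at each step. So every consecutive pair is generic in $V$, and $\theta_{i+1}$ is independent of the earlier terms over $\theta_i$. Put
$$E_i=\overline{\Bbbk(\theta_i)}\cap\overline{\Bbbk(\theta_{i+1})},\qquad t_i=\operatorname{trdeg}\bigl(\Bbbk(\theta_0,\theta_i)/\Bbbk(\theta_i)\bigr).$$
Independence gives $0=t_0\le t_1\le\dots\le t_\ell\le d_0$. Hence $t_i=t_{i+1}$ for some $i<\ell$.

For this $i$, the locus of $\theta_0$ over $\overline{\Bbbk(\theta_i,\theta_{i+1})}$ has dimension $t_i$ and is defined over both $\overline{\Bbbk(\theta_i)}$ and $\overline{\Bbbk(\theta_{i+1})}$. A variety has a smallest field of definition [Lan72, Chapter III], so this locus is defined over $E_i$. Thus
$$t_\ell\ge t_i=\operatorname{trdeg}(E_i(\theta_0)/E_i)\ge d_0-\kappa(V).$$
The image of the component has dimension $d_\ell+t_\ell\ge d_0+d_\ell-\kappa(V)$.

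To attain equality, start with a generic pair. Choose each $\theta_{i+1}$ as a generic point of the locus of $\theta_{i-1}$ over $\overline{\Bbbk(\theta_i)}$, independent of the earlier terms over that field. The resulting chain has transcendence degree $D$. An isomorphism over $\overline{\Bbbk(\theta_i)}$ sends $\theta_{i-1}$ to $\theta_{i+1}$, so $E_i=E_{i-1}$. Hence $E_0$ lies in both $\overline{\Bbbk(\theta_0)}$ and $\overline{\Bbbk(\theta_\ell)}$, which gives the reverse inequality for this component.

Components and the dimensions of their projections can be computed by elimination theory. ∎

**Theorem 4.5.** *Let $X$ be a definable pair over a finite field $\mathbb F$. There are a constant $C$ and a rational number $\kappa$, depending periodically on $[\mathbb F_q:\mathbb F]$, such that for all large extensions $\mathbb F_q/\mathbb F$ and all $\delta\ge C$,*
$$|K_\delta(\xi:\eta)-\kappa\log q|\le C\delta .$$
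*The period and the values of $\kappa$ are computable from a formula for $X$. In the notation of Theorem 2.2,*
$$\kappa=\frac{\sum_j\mu_j\,\kappa(V_j)}{\sum_j\mu_j},$$
*and $\kappa=0$ if the list of varieties is empty.*

*Proof.* Fix a residue class with a nonempty list. Let $\mathbb F_j$ be the field of definition of $V_j$ and $(a,b)$ a generic point of $V_j$. The field $E=\overline{\Bbbk(a)}\cap\overline{\Bbbk(b)}$ is stable under the automorphisms over $\mathbb F_j(a,b)$. So the minimal polynomial over $\mathbb F_j(a,b)$ of an element of $E$ has its coefficients in $E$. It follows that $E\cap\mathbb F_j(a,b)$ contains a tuple $c_j$ of $\kappa(V_j)$ algebraically independent elements.

Choose pairwise disjoint dense open sets $U_j\subseteq V_j$ as in Lemma 4.4. Shrink them so that $c_j$ is regular on $U_j$ and takes boundedly many values on each fiber of either projection. Let $J=j$ if $(\xi,\eta)\in U_j$, and $J=0$ if there is no such $j$. By Theorem 2.2,
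$$\Pr[J=j]=\frac{\mu_j}{\sum_i\mu_i}+O(q^{-1/2}),\qquad\Pr[J=0]=O(q^{-1}).$$
Given $J=j\ne0$, the pair $(\xi,\eta)$ has entropy $d\log q-O(1)$.

For the lower bound, take $\zeta=(J,c_J(\xi,\eta))$, with $c_0$ constant. Given $\xi$ or given $\eta$, this variable has boundedly many values, so its slack is bounded. Lemma 4.3 gives $H(\zeta\mid J=j)\ge\kappa(V_j)\log q-O(1)$. Hence $H(\zeta)\ge\kappa\log q-O(1)$.

For the upper bound, let $\zeta$ have slack at most $\delta$, where $\delta\ge1$. Condition on $J=j\ne0$, which leaves a slack of $O(\delta)$. Given $\zeta$, sample a Markov chain $\theta_0,\dots,\theta_\ell$ in which each consecutive pair has the conditional law of $(\xi,\eta)$, in alternating order. The chain is a random point of the chain variety of $V_j$, and
$$H(\theta_0,\dots,\theta_\ell)\ge H(\theta_0)+\sum_{i<\ell}\bigl(H(\theta_{i+1}\mid\theta_i)-H(\zeta\mid\theta_i)\bigr)\ge D\log q-O(\delta).$$
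The last step uses $H(\theta_i)=d_i\log q+O(1)$, which follows from Lemma 4.3 and point counting. Lemmas 4.3 and 4.4 now yield
$$H(\theta_0:\theta_\ell)\le\kappa(V_j)\log q+O(\delta).$$
Since $H(\zeta)\le H(\theta_0:\theta_\ell)+H(\zeta\mid\theta_0)+H(\zeta\mid\theta_\ell)$, the same bound holds for the conditioned variable $\zeta$.

Finally, $H(J)=O(1)$, and the event $J=0$ contributes at most $O(\log q/q)+\delta$ to $H(\zeta\mid J)$. Averaging over $J$ proves the upper bound. Periodicity and computability follow from Theorem 2.2 and Lemma 4.4. ∎

Two questions remain open in the regime of vanishing slack. The sets in Theorem 4.2 are not irreducible varieties, and we do not know whether irreducible ones can behave in the same way. We also do not know whether a common information which is stable in the sense of that theorem can depend on $q$ as freely as in Theorem 3.3.
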